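# Graph-based two-sample tests for repeated measurements: a dimension-free null distribution for minimum spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based tests for repeated measurements are calibrated by a trivariate normal approximation to their permutation distribution. The existing theorem assumes that the similarity graph has no large hubs, and this fails already for high-dimensional normal data. We prove the approximation for the $m$-MST on Gaussian data in every dimension, finite or infinite, and for every covariance operator. The repeated measurements of an individual may be arbitrarily dependent. The error is polynomial, and the only remaining conditions on the graph are lower bounds on two observable variances. The main step shows that, although hubs may have polynomial degree, no single hub dominates the sum of squared degrees.

## 1. Introduction

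Longitudinal studies often record a curve, a histogram or a long vector several times for each individual. Zhang, Merikangas, Li and Shou (2021) proposed six two-sample tests for such data. The tests count edges in the $m$-MST, a union of $m$ successive minimum spanning trees of the pooled observations. Their Theorem 3.1 gives a trivariate normal limit under three conditions on the graph. For $N$ individuals, these force all degrees to be $o(N^{1/2})$.

High-dimensional similarity graphs, however, have hubs (Radovanović, Nanopoulos and Ivanović, 2010). For single measurements, Zhu and Chen (2024) weakened the graph conditions considerably, and left open the degree distribution of the $m$-MST that is needed to check them in growing dimension. Athreya et al. (2026) characterized the normality of edge counts under independent labels, and applied this to nearest neighbor graphs (NNG) in fixed dimension. Hörmann and Strenger (2024) showed that the NNG of functional data can have polynomial degrees, and bounded them under fast exponential eigenvalue decay. Chen (2026) studied the NNG of isotropic Gaussian data in dimension proportional to $\log N$.

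We prove that the normal approximation holds for the $m$-MST uniformly over all Gaussian laws and their bounded perturbations. This includes cases that violate the conditions of both Zhang et al. (2021) and Zhu and Chen (2024). The difficulty particular to spanning trees is that an edge need not join near neighbors. We control such edges by constructing chains of shorter edges that lead into a small set of observations.

## 2. Graph-based statistics for data with repeated measures

Each of $N=n_1+n_2$ individuals contributes $l$ observations. The permutation null assigns $n_1$ randomly chosen individuals to group 1. Throughout, $l$ and $m$ are fixed and $n_1/N$ is bounded away from 0 and 1.

The $m$-MST is $\mathcal T_1\cup\dots\cup\mathcal T_m$, where $\mathcal T_j$ is the minimum spanning forest of the edges not used earlier. Each $\mathcal T_j$ contains the shortest unused edge at every vertex, so the $m$-MST contains the $m$-NNG.

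For a graph $G$ on the observations, let $G_{\rm out}$ and $G_{\rm in}$ be its between- and within-individual edges. Let $D_{uv}$ count the edges between individuals $u$ and $v$. Put $D_u=\sum_{v\ne u}D_{uv}$, $\bar D=2|G_{\rm out}|/N$, $\Delta=\max_uD_u$ and
$$V_{\rm out}=\sum_u(D_u-\bar D)^2,\qquad V_{\rm in}=\sum_u\Big(D_{uu}-\frac{|G_{\rm in}|}N\Big)^2 .$$
Let $R_{{\rm out},k}$ and $R_{{\rm in},k}$ count the edges of each kind inside group $k$. The vector $\mathbf Z=(Z_{{\rm out},w},Z_{{\rm out},d},Z_{\rm in})$ consists of
$$(n_2-1)R_{{\rm out},1}+(n_1-1)R_{{\rm out},2},\qquad R_{{\rm out},1}-R_{{\rm out},2},\qquad R_{{\rm in},1},$$
each standardized under the permutation null. In its covariance matrix $\Gamma_N$, the only correlation that can be nonzero is that of the last two coordinates,
$$\rho_N=\sum_uD_{uu}(D_u-\bar D)\big/\sqrt{V_{\rm out}V_{\rm in}} .$$
We write $d_N$ for the bounded Lipschitz distance between the permutation law of $\mathbf Z$ and $N(0,\Gamma_N)$.

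## 3. Asymptotic distribution under the permutation null

Zhang et al. (2021) assume (C1) $|G_{\rm out}|\asymp|G_{\rm in}|\asymp N$, (C2) $V_{\rm out}\asymp V_{\rm in}\asymp N$, and (C3) a bound on second neighborhoods that implies $\Delta^3=o(N^{3/2})$. We use a condition on the data.

**Condition G.** The individuals are independent, and the interpoint distances are almost surely distinct. There is a Gaussian measure $\gamma$ on a separable Hilbert space, not a point mass, with respect to which every observation has a density with values in $[1/K,K]$.

The space and $\gamma$ may change with $N$. The observations need not be identically distributed, and their dependence within an individual is otherwise unrestricted. Below, $C$ denotes constants that depend only on $l$, $m$, $K$ and the bounds on $n_1/N$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge l$, and let $G$ be the $m$-MST, or any subgraph of it that contains the $l$-NNG. Under Condition G, with probability at least $1-CN^{-c}$ over the data,*
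$$\Delta^2\le CN^{-c}(N+V_{\rm out})\tag{3.1}$$
*and*
$$d_N\le C\Big(N^{-c}+\frac{N^{1-c}}{V_{\rm out}}+\frac1{V_{\rm in}}\Big)^{1/18}.\tag{3.2}$$
*For the pair $(Z_{{\rm out},w},Z_{{\rm out},d})$, the term $1/V_{\rm in}$ is omitted.*

The substance of the theorem is (3.1). The passage to (3.2) uses the next result, which is of the type due to de Jong (1987) and is proved by standard methods. Let $A$ be the matrix with zero diagonal and
$$A_{uv}=D_{uv}-\frac{D_u+D_v}{N-2}+\frac{2|G_{\rm out}|}{(N-1)(N-2)},$$
and put $\omega=\|A\|_{\rm op}/(\sum_{u<v}A_{uv}^2)^{1/2}$.

**Proposition 3.2.** *For every graph for which $\mathbf Z$ is defined,*
$$d_N\le C\Big(\omega+\frac{\max_u|D_u-\bar D|}{\sqrt{V_{\rm out}}}+\frac1{\sqrt{V_{\rm in}}}+N^{-1/4}\Big)^{1/9}.$$
*Under C1–C3 the right side tends to zero, which recovers Theorem 3.1 of Zhang et al. (2021).*

The six tests are continuous functions of $\mathbf Z$ and $\rho_N$. Taking subsequences along which $\rho_N$ converges gives the following.

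**Corollary 3.3.** *In the setting of Theorem 3.1, suppose that $V_{\rm in}\to\infty$ and $V_{\rm out}/N^{1-c}\to\infty$ in probability. Then the permutation CDFs have the following approximations, uniformly in $x\ge0$ and in probability.*

1. *For $Z_{{\rm out},w}$: $\Phi(x)$.*
2. *For $T_{\rm in}=|Z_{\rm in}|$ and $T_{{\rm out},d}=|Z_{{\rm out},d}|$: $2\Phi(x)-1$.*
3. *For $M_{\rm out}(\kappa)=\max\{T_{{\rm out},d},\kappa Z_{{\rm out},w}\}$: $(2\Phi(x)-1)\Phi(x/\kappa)$.*
4. *For $\max\{T_{\rm in},\alpha M_{\rm out}(\kappa)\}$: $\Phi(x/(\alpha\kappa))P(|Y_1|\le x/\alpha,|Y_2|\le x)$, where $(Y_1,Y_2)$ is standard bivariate normal with correlation $\rho_N$.*
5. *For $S_R=\mathbf Z^T\Gamma_N^{-1}\mathbf Z$: the $\chi^2_3$ CDF, provided that $|\rho_N|$ stays away from 1.*

## 4. Comparison with existing conditions

**Proposition 4.1.** *In Theorem 3.1, let $\gamma=N(0,I_d)$ with $d/\log N\to\infty$. With probability tending to one, at least $N^{0.24}$ individuals have $D_u\ge N^{0.62}$.*

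In this example $V_{\rm out}\gtrsim N^{1.48}$, so our requirement on $V_{\rm out}$ holds automatically, while C2 and C3 fail. Take $l=1$. Conditions C.1 and C.2 of Zhu and Chen (2024) together require $\sum_u(D_u-\bar D)^3=o(N^2)$, but here this sum is at least of order $N^{2.1}$. Theorem 3.1 still gives their $\chi^2_2$ limit.

Some restriction on the data is needed. Let $l=m=1$ and $X_u=r_u\xi_u/\sqrt d$, with independent $r_u\sim U(1,2)$ and $\xi_u\sim N(0,I_d)$. As $d\to\infty$ for fixed $N$, the squared distances tend to $r_u^2+r_v^2$. The MST is then a star, and $Z_{{\rm out},d}$ takes only two values.

## 5. Discussion

For Gaussian data, Theorem 3.1 removes C1, C3 and the upper bounds in C2, and it weakens the lower bounds in C2. Since edge counts are integers, normality requires both $V_{\rm in}$ and $V_{\rm out}$ to diverge. The second requirement is not automatic: $V_{\rm out}\le2$ for the MST of points on a line with $l=1$.

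We have not shown that the polynomial lower bound on $V_{\rm out}$ is necessary. The exponent $c$ from our proof is very small, and we do not treat $m<l$.

## Supplement A. Proofs of theorems

### A.1. Proof of Proposition 3.2

Let $\xi_u$ be the standardized indicator that $u$ is in group 1. The rows of $A$ sum to zero, and $\sum_u\xi_u=0$. Expanding the edge counts shows that $\mathbf Z$ is the standardized version of
$$\sum_{u<v}A_{uv}\xi_u\xi_v,\qquad\sum_u(D_u-\bar D)\xi_u,\qquad\sum_u(D_{uu}-|G_{\rm in}|/N)\xi_u .$$
Rescale each array of coefficients to have unit sum of squares.

Following Hájek (1960), order the individuals at random. Let $\xi$ mark the first $n_1$ of them, and let $\eta$, standardized in the same way, mark the first $\mathrm{Bin}(N,n_1/N)$. The $\eta_u$ are independent, and $P(\xi_u\ne\eta_u)\le N^{-1/2}$. For $W_{uv}=\xi_u\xi_v-\eta_u\eta_v$, exchangeability and the zero row sums give
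$$E\Big(\sum_{u<v}A_{uv}W_{uv}\Big)^2=E(W_{12}^2-2W_{12}W_{13}+W_{12}W_{34})\le CN^{-1/2}.$$
The linear forms are treated likewise. So $\mathbf Z$ is within $CN^{-1/4}$ in $L^2$ of the three forms in $\eta$.

Let $w$ be a linear combination of the two coefficient vectors. Put
$$S_u=\sum_vA_{uv}\eta_v,\qquad Y=\frac t2\sum_u\eta_uS_u+\sum_uw_u\eta_u,\qquad\psi(t)=Ee^{iY}.$$
Condition on all variables but $\eta_u$, and use $E\eta_ue^{ih\eta_u}=ihEe^{ih\eta_u}+O(h^2)$. This gives
$$\psi'(t)=-\tfrac12E\Big[e^{iY}\sum_uS_u(tS_u+w_u)\Big]+O\Big(\sum_uE|S_u|(t^2S_u^2+w_u^2)\Big).$$
We have $\sum_uES_u^2=2$, $ES_u^2\le\omega^2$, $E|S_u|^3\le C(ES_u^2)^{3/2}$, $\mathrm{Var}\sum_uS_u^2\le C\,\mathrm{tr}A^4\le C\omega^2$ and $E(\sum_uw_uS_u)^2\le\omega^2\|w\|^2$. Hence
$$\psi'+t\psi=O\big(\omega(1+t^2+\|w\|^2)\big),\qquad\psi(0)=e^{-\|w\|^2/2}+O\Big(\sum_u|w_u|^3\Big).$$

Let $\epsilon$ be the quantity in parentheses in the proposition. Since $D_{uu}\le l^2$, the characteristic functions of $\mathbf Z$ and $N(0,\Gamma_N)$ differ at $\mathbf t$ by at most $C\epsilon(1+\|\mathbf t\|)^3$. After convolution with $N(0,h^2I_3)$, the densities differ by at most $C\epsilon h^{-6}$. Integrating over a ball of radius $h^{-1/2}$, and using Chebyshev's inequality outside it, gives $d_N\le C(h+\epsilon h^{-15/2})$. Take $h=\epsilon^{1/9}$.

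Finally, let $D^\circ$ be $(D_{uv})$ with its diagonal removed. Before rescaling,
$$\|A\|_{\rm op}\le\|D^\circ\|_{\rm op}+C\Big(\frac1N\sum_uD_u^2\Big)^{1/2},\qquad\sum_{u<v}A_{uv}^2=\sum_{u<v}D_{uv}^2-\frac{V_{\rm out}}{N-2}-\frac{2|G_{\rm out}|^2}{N(N-1)}.\tag{A.1}$$
Under C1–C3 this gives $\omega\lesssim\Delta/\sqrt N\to0$, and the other terms vanish too. ∎

### A.2. A covering lemma for the $m$-MST

Say that a set $Z$ of observations *anchors* an observation $y$ at time $t$ if, for every $j\le m$, a path in $\mathcal T_j$ with edge lengths at most $t$ joins $y$ to $Z$. The path may be empty. If an edge is not in the $m$-MST, its endpoints are joined in every $\mathcal T_j$ by edges no longer than it.

**Lemma A.1.**

*(a) An observation $x$ has at most $m|Z|$ neighbors $y$ that $Z$ anchors at some time less than $\|x-y\|$.*

*(b) There is $Z'$ with $|Z'|\le2|Z|$ such that, for all $t$, every observation with $2m$ points of $Z$ within distance $t$ is anchored by $Z'$ at time $t$.*

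*(c) If $Z$ anchors all of $W$ at time $t'$, there is $Z'$ with $|Z'|\le(3m+1)|Z|$ that anchors at time $t$ every observation with $2m$ points of $W$ at distances in $(t',t]$.*

*Proof.* (a) Two such $\mathcal T_j$-neighbors joined to the same point of $Z$ would create a cycle in $\mathcal T_j$.

(b) Suppose that $k$ points outside $Z$ each have $2m$ edges of the $m$-MST into $Z$. A union of $m$ forests satisfies $2mk\le m(k+|Z|)$, so $k\le|Z|$. Add these points to $Z$. Every other point in question is in $Z$, or has an edge to $Z$ of length at most $t$ outside the $m$-MST.

(c) A point is anchored by $Z$ if one of its $2m$ edges is outside the $m$-MST. Otherwise two of them lie in the same $\mathcal T_j$. Contract the edges of $\mathcal T_j$ of length at most $t'$, and mark the at most $|Z|$ nodes that meet $Z$. The result is a forest in which both edges end at marked nodes. At most $|Z|$ edges join two marked nodes. At most $2|Z|$ edges join marked nodes to unmarked nodes that have two or more such edges. So there are at most $3|Z|$ such points for each $j$. Add them to $Z$. ∎

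### A.3. Scales and profiles

Put $L=\log N$ and let $N$ be large. All $o(L)$ terms are uniform in $\gamma$. "With high probability" (whp) means outside probability $CN^{-c}$ for an absolute $c>0$. We use small absolute constants $\eta\gg\nu\gg\varepsilon\gg\theta\gg1/n$, each chosen in terms of the earlier ones.

We may assume finite dimension. Indeed, projection onto the leading eigenvectors of $\gamma$ preserves the density bounds. The graphs of the projected data eventually equal the original graphs, and the argument below allows ties. In standardized coordinates, $\gamma$ is standard normal and $\|x-y\|^2=\sum_j\lambda_j(x_j-y_j)^2$. We rescale so that $\sum_j\lambda_j^2=1$.

We use three standard facts.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Laurent and Massart (2000).** For independent standard normals and $w_j\ge0$, the sum $\sum w_j(\xi_j^2-1)$ exceeds $2\|w\|_2\sqrt t+2\|w\|_\infty t$, or falls below $-2\|w\|_2\sqrt t$, with probability at most $e^{-t}$ each.
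- **Chernoff bounds.** Condition on at most two individuals. A set of $\gamma$-mass $\beta$ contains at most $C(N\beta+L^2)$ of the other observations, and at least $N\beta/C$ if $N\beta\ge L^2$. This fails with probability at most $e^{-L^2/C}$.

For a measure $\mu\le\gamma$, a *$\mu$-sample* keeps the first observation $z$ of each individual with probability $(d\mu/d\gamma)(z)$. It obeys the same Chernoff bounds, with $\mu$ in place of $\gamma$.

**Scales.** Let $M(x,y)=\gamma\{z:\|z-y\|\le\|x-y\|\}$. For $s>0$ put
$$b_j=s\lambda_j,\quad a_j=\frac{b_j}{1+b_j},\quad S=\sum_ja_j^2,\quad h(b_j)=\log(1+b_j)-a_j\ge\frac{a_j^2}2,$$
$$\ell_s(x,y)=\tfrac12\sum_j\{\log(1+b_j)+a_jy_j^2-b_j(x_j-y_j)^2\}.$$
Then $e^{\ell_s(\cdot,y)}$ is the $\gamma$-density of $Q_{s,y}=\bigotimes_jN(a_jy_j,1-a_j)$. This is the usual tilt from rate-distortion theory (Dembo and Kontoyiannis, 2002). Under $Q_{s,y}$, the mean of $\ell_s$ is
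$$R_s(y)=\tfrac12\sum_j\{h(b_j)+a_j^2y_j^2\},$$
and its variance is $\sum_ja_j^2\{\frac12+(1-a_j)y_j^2\}\le2R_s(y)$. Put
$$g_s=R_s-\ell_s=\tfrac12\sum_j\{b_j(x_j-y_j)^2-a_j(1-a_j)y_j^2-a_j\}.$$
Since $\ell_s$ decreases with distance, the Markov and Chebyshev inequalities give
$$M\le e^{-\ell_s},\qquad\text{and}\qquad M\ge\tfrac12e^{-R_s-2\sqrt{R_s}}\ \text{ if }g_s\ge2\sqrt{R_s}.\tag{A.2}$$

Call $(x,y)$ *regular* if $R_s,g_s\le1$ at $s=N^{-3}$. Irregular pairs have mass $O(N^{-3})$, so whp all pairs from different individuals are regular. The *scale* of a regular pair is the first $s=N^{-3}e^{i/L}$, $i=1,2,\dots$, at which $R_s\ge L$ or $g_s\ge3\sqrt L$.

Since $R_{N^3}\ge L$, there are $O(L^2)$ scales. Also $R_{ts}\le t^2R_s$ for $t\ge1$, and $\partial g_s/\partial\log s$ equals $g_s$ plus the variance above. Together with (A.2), this shows that at the scale of a pair,
$$R_s\le L+C,\qquad g_s\le3\sqrt L+C,\qquad R_s=\min(L,-\log M)+O(\sqrt L).\tag{A.3}$$

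**Profiles.** A *profile* $\Sigma=(p,q,k)$ gives, for each $j$, a positive definite second-moment matrix, with $p_j=Ey_j^2$, $q_j=Ex_j^2$ and $k_j=Ex_jy_j$. We view it as a step from $y$ to $x$, and write $\Sigma^\top=(q,p,k)$. Let $r_j=k_j/\sqrt{p_jq_j}$, $\varphi(t)=(t-1-\log t)/2$ and $\varphi(p)=\sum_j\varphi(p_j)$. Define
$$I=-\tfrac12\sum_j\log(1-r_j^2),\qquad T=\sum_jb_j(p_j+q_j-2k_j),\qquad H(\Sigma)=\varphi(q)+I,$$
$$F=\varphi(q)+2H(\Sigma^\top),\qquad\Lambda=E\ell_s=\tfrac12\sum_j\{\log(1+b_j)+a_jp_j\}-T/2 .$$
A subscript $j$ denotes the $j$th summand. The functions $H$ and $F$ are convex, because $H_j=\frac12\{q_j-1-\log(q_j-k_j^2/p_j)\}$. The functions $T$ and $\Lambda$ are affine.

Given $p$, the kernel $Q_{s,y}$ has profile $\Sigma_s=(p,q^\circ,ap)$, where $q^\circ=a^2p+1-a$. Put $R=H(\Sigma_s)=\Lambda(\Sigma_s)=R_s(\sqrt p)$ and $T^\circ=T(\Sigma_s)=\sum_j\{a_j(1-a_j)p_j+a_j\}$. With $T$ always evaluated at scale $s$,
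$$\Lambda(\Sigma)=R+\frac{T^\circ-T(\Sigma)}2,\qquad H(\Sigma_{2s})\le4R,\qquad T(\Sigma_{2s})\le T^\circ-S/2.\tag{A.4}$$

All scales used below satisfy $\sum_jh(b_j)=O(L)$. Call a profile *tame* if the weights
$$w_j=\varphi(p_j)+\varphi(q_j)+I_j+a_j^2+T_j1\{b_j>1\}$$
sum to $O(L)$. For $b_j\le1$ we have $|T_j-2b_j|\le Cw_j$. Hence, when $\varphi(p)+\varphi(q)+I=O(L)$, tameness is equivalent to $T=T_*+O(L)$, where $T_*=2\sum_{b_j\le1}b_j$. In that case $T^\circ=T_*+O(L)$ as well, so $T\le T^\circ+O(L)$ suffices.

We call a coordinate *heavy* if $w_j>L^{0.9}$ and *light* otherwise. A tame profile has $O(L^{0.1})$ heavy coordinates, and the sum of $w_j+w_j^2$ over its light coordinates is $O(L^{1.9})$.

**Lemma A.2.** *For every profile $\Sigma=(p,q,k)$:*

*(a) $\Lambda(\Sigma)-H(\Sigma^\top)\le\frac43\sqrt{S\varphi(q)}$.*

*(b) There is a profile $\Sigma^*=(p^*,q^\circ,k^*)$ with $H(\Sigma^*)=R$, $T(\Sigma^*)\le T^\circ$ and $2H(\Sigma^{*\top})\le F(\Sigma)+T(\Sigma)-T^\circ$.*

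*Proof.* Work in one coordinate, with a centered Gaussian pair having the given moments. For any density $\pi$ of $y$, Gibbs' inequality bounds $E\log\{P(y\mid x)/\pi(y)\}$ below by
$$E\ell_s-E\log\int e^{\ell_s(x,y')}\pi(y')\,dy'.$$

First take $\pi=N(0,1)$. The integral is then the $\gamma$-density of $N(0,1-e)$, where $e=a(1-a)\le1/4$. This gives
$$\Lambda\le\varphi(p)+I+\frac{e(1-q)}{2(1-e)}.\tag{A.5}$$
Since $(1-q)_+\le2\sqrt{\varphi(q)}$, part (a) follows by Cauchy–Schwarz.

Next take $\pi=N(0,p)$. The integral is the $\gamma$-density of $N(0,q^\circ)$, and we get
$$I(\Sigma_s)+\frac{T^\circ-T}2\le I+\frac12(1-q^\circ)\Big(1-\frac q{q^\circ}\Big).$$
Give $\Sigma^*$ the same correlation as $\Sigma_s$.

Unless $q>q^\circ>1$, take $p^*=p$. The last term is then positive only if $q<q^\circ<1$, in which case it is at most $(1-\sqrt q)^2/2\le\varphi(q)/2$. This proves the required inequality.

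If $q>q^\circ>1$, take $p^*=q^\circ$. Here $q^\circ\le p$, so $T$ does not increase. The required inequality becomes $\Lambda\le F/2$, which follows from (A.5). ∎

**Lemma A.3.** *For every $\Sigma$ there is $\Sigma'=(p,q',k')$ with $T'\le T$, $F'\le F$, $\varphi(q')\le F'/2$ and*
$$\sqrt{\varphi(q)}\le\sqrt{\varphi(q')}+\sqrt{F-F'} .$$

*Proof.* By Minkowski's inequality it suffices to treat one coordinate. The third claim follows from $\varphi(q')\le\max\{\varphi(p),2I'\}$.

If $q$ lies between $1$ and $p$, change nothing. If $q>\max(1,p)$, lower it to $\max(1,p)$ and keep $r$ fixed. All the claims are immediate in these cases.

If $q<\min(1,p)$, move along the line on which $p$ and $T$ are constant. Let $q'$ minimize $f=\varphi+2I$ over the variances in $[q,\min(1,p)]$, with $I=\infty$ when $|r|\ge1$. Since $I$ is convex along this line,
$$F-F'\ge\varphi(q)-\varphi(q')-\varphi'(q')(q-q')=\varphi(q/q').$$
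Moreover,
$$\varphi(q)=\varphi(q')+\varphi(q/q')+\tfrac12(1-q')(1-q/q')\le\big(\sqrt{\varphi(q')}+\sqrt{\varphi(q/q')}\big)^2.$$

If $q'=\min(1,p)$, then $\varphi(q')\le\varphi(p)$. Otherwise, with $r$ the new correlation,
$$0\le2q'f'(q')=-(1-q')+\frac{2r(\sqrt{q'/p}-r)}{1-r^2}.$$
Thus $r>0$ and $q'\ge(1-r)/(1+r)$. It remains to note that $\varphi\big(\frac{1-r}{1+r}\big)\le-\log(1-r^2)$. Both sides vanish at $r=0$, and the derivative of the left side is that of the right side divided by $1+r$. ∎

### A.4. From a profile to many hubs

**Lemma A.4.** *Let $\Sigma$ be tame, with $\Lambda\ge(1+\varepsilon)L$ and $\max\{\varphi(q),H(\Sigma^\top)\}\le(1-\varepsilon)L$. Then whp at least $e^{L-\varphi(q)-o(L)}$ individuals have $D_u\ge e^{L-H(\Sigma^\top)-o(L)}$ in the $l$-NNG. In particular, $\sum_uD_u^2\ge e^{3L-F-o(L)}$.*

*Proof.* We first find a set $\mathcal X$ of mass $e^{-\varphi(q)-o(L)}$ and, for each $x\in\mathcal X$, a set $\mathcal Y_x$ of mass $e^{-H(\Sigma^\top)-o(L)}$ on which $\ell_s(x,y)\ge\Lambda-o(L)$.

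On the light coordinates, draw $(x,y)$ from the Gaussian law with profile $\Sigma$. Consider $\ell_s$, and the log-densities relative to $\gamma$ of $x$ and of $y$ given $x$. Their $j$th terms have variance at most $C(w_j+w_j^2)$. So all three sums are within $L^{0.97}$ of their means with probability $1-o(1)$. Keep those $x$ for which this has conditional probability at least $1/2$. A change of measure gives the required masses on these coordinates.

On a heavy coordinate, require
$$x_j\in\sqrt{q_j}\,[1-1/L,1],\qquad y_j-x_j\sqrt{p_j/q_j}\in\Big[0,\sqrt{p_j(1-r_j^2)}/L\Big].$$
These intervals have masses at least $e^{-\varphi(q_j)}/(CL)$ and $e^{-\varphi(p_j)-I_j}/(CL)$. On them $y_j^2\ge p_j(1-2/L)$ and $b_j(x_j-y_j)^2\le T_j(1+3/L)$, so the $j$th term of $\ell_s$ is at least $\Lambda_j-C$. The total loss is $o(L)$. Shrink the sets $\mathcal Y_x$ to a common mass.

Now take candidates $x$ from the first half of the individuals and candidates $y$ from the second half, one observation each. Chernoff bounds give the stated numbers of $x\in\mathcal X$ and of $y\in\mathcal Y_x$.

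By (A.2), the ball around $y$ through $x$ contains an observation of a third individual with conditional probability at most $CN^{-\varepsilon/2}$. When it does not, one of the $l$ nearest neighbors of $y$ belongs to the individual of $x$. Two applications of Markov's inequality show that whp half of the $x$'s keep half of their $y$'s. ∎

### A.5. From a hub to a profile

For a set $\mathcal B$ of regular pairs, write $\mathcal B_x=\{y:(x,y)\in\mathcal B\}$. Call $\mathcal B$ *$\delta$-large* if the set $\mathcal X=\{x:\gamma(\mathcal B_x)\ge N^{-\delta}\}$ has mass at least $N^{-1-\varepsilon}$. In that case, let $P_0$ draw $x$ from $\gamma(\cdot\mid\mathcal X)$ and then $y$ from $\gamma(\cdot\mid\mathcal B_x)$.

**Lemma A.5.** *Let $\mathcal B$ be $\delta$-large, with $\delta\le1$. There is an event $\mathcal E$ with $P_0(\mathcal E)\ge e^{-o(L)}$ on which the scale is a constant $s$, and such that the profile $\Sigma$ of $P=P_0(\cdot\mid\mathcal E)$ satisfies, up to $o(L)$,*
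$$\varphi(q)\le(1+\varepsilon)L,\quad H(\Sigma^\top)\le\delta L,\quad T\le T^\circ,\quad R=E_P\min(L,-\log M).\tag{A.6}$$
*For each fixed $j$ and each fixed vector $\beta$, with $P$-probability $1-O(1/L)$,*
$$|y_j^2-p_j|\le L^{0.51},\qquad\Big|\sum_i\beta_i\Big(\frac{y_i^2}{p_i}-1\Big)\Big|\le C\big(L^{0.01}\|\beta\|_2+L^{0.02}\|\beta\|_\infty\big).\tag{A.7}$$

*Proof.* Fix a scale of $P_0$-probability at least $1/(CL^2)$. We use an energy-increment argument of the kind familiar from regularity lemmas. For an event on which the scale has this value, let $p$ be the conditional second moments of $y$, and put
$$\Psi=\varphi(p)+\sum_j(p_j-1)^2/L .$$
By Gibbs' inequality, $\varphi(p)$ is at most the relative entropy of the conditional law of $y$ with respect to $\gamma$. Hence $\Psi\le CL$ for all events of probability at least $1/N$.

Among these events, let $\mathcal E$ maximize $\Psi+L^{0.01}\log P_0(\mathcal E)$ to within $1/L$. Then $P_0(\mathcal E)\ge e^{-CL^{0.99}}$. Gibbs' inequality bounds $\varphi(q)$ by the relative entropy of $x$, and $H(\Sigma^\top)$ by that of $y$ given $x$. This and (A.3) give (A.6).

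Let $\mathcal E'\subset\mathcal E$ have $P$-probability $1/L$ and second moments $p'$. Compare both $\mathcal E'$ and $\mathcal E\setminus\mathcal E'$ with the near-maximizer $\mathcal E$, and average the two comparisons. The terms linear in the moments cancel, which leaves
$$\sum_j\{\varphi(p_j'/p_j)+(p_j'-p_j)^2/L\}\le CL^{0.01}\log L\le L^{0.02}.$$
Since $|t-1|\le C\{\sqrt{\varphi(t)}+\varphi(t)\}$, the bounds (A.7) hold for conditional means on every such $\mathcal E'$. As $P$ has no atoms, each one-sided violation has probability less than $1/L$. ∎

### A.6. Edges of intermediate length

In this subsection and the next, "neighbor" means an $m$-MST neighbor from another individual. Let $\mathcal B^0$ be the set of regular pairs with $N^{\varepsilon-1}<M\le N^{-1/2}$, and put $\delta_0=1/2-\nu$.

**Lemma A.6.** *Every $\delta_0$-large $\mathcal B\subset\mathcal B^0$ contains a set $\mathcal G$ with $P_0(\mathcal G)\ge e^{-o(L)}$ and the following property. Outside probability $N^{-2}$, every observation $x$ has at most $CN^{1/2}$ neighbors $y$ with $(x,y)\in\mathcal G$.*

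*Proof.* Take $P$, $s$ and $\Sigma$ from Lemma A.5. Up to $o(L)$, we have $L/2\le R\le(1-\varepsilon)L$, and $F/2\le(1-\varepsilon)L$. Lemma A.2(a) gives $S\ge\nu^2L/2$.

**Step 1: a chain of profiles.** Put $\bar p=(p+q)/2$ and $\bar\Sigma=(\Sigma+\Sigma^\top)/2$. By convexity $H(\bar\Sigma)\le F/2$, and $I(\bar\Sigma)\le I(\Sigma)$ because $\bar p_j^2\ge p_jq_j$. With Lemma A.2(b), each of
$$\Sigma_s,\quad\Sigma^{*\top},\quad\Sigma^*,\quad\bar\Sigma$$
has $H\le(1-\varepsilon)L+o(L)$ and $T\le T^\circ+o(L)$.

Define a *connecting profile* from $q^\circ$ to $\bar p$ by taking correlation $0$ if $b_j\le1$, and $1-\{b_j(1+q_j^\circ+\bar p_j)\}^{-1}$ if $b_j>1$. In the second case its $T_j$ is at most $2T_j^\circ+2T_j(\Sigma)+1$, and its $I_j$ is at most $\frac12\log\{b_j(1+q_j^\circ+\bar p_j)\}$. So it is tame.

Let $n$ be even. For $1\le i<n/2$, form a sequence of $n$ profiles as follows. Take $\Sigma_s$, then $i-1$ copies of the pair $(\Sigma^{*\top},\Sigma^*)$, then the connecting profile, and then $\bar\Sigma$ to the end. Form one more sequence that alternates $\Sigma_{2s}$ and $\Sigma_{2s}^\top$.

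Average these sequences step by step, giving weight $\theta$ to the last and equal weights to the others. We obtain tame profiles $\Sigma^i=(p^{i-1},p^i,k^i)$, $i=1,\dots,n$, with $p^0=p$. At each step the connecting profile has weight $O(1/n)$. Convexity and (A.4) therefore give
$$H(\Sigma^i)\le(1-\varepsilon/2)L,\qquad T(\Sigma^i)\le T^\circ-\theta S/3,\qquad I(\Sigma^n)\le(1-\varepsilon)L/2.\tag{A.8}$$

For the last bound, use the convex function $(p',q',k')\mapsto I+\sum_j\varphi(q_j'/\bar p_j)$, which dominates $I$. At $\bar\Sigma$ it is at most $\delta_0L+o(L)$. At $\Sigma_{2s}^\top$ it is $O(L)$, because $\varphi(p_j/\bar p_j)\le C\{\varphi(p_j)+\varphi(q_j)\}$.

**Step 2: random paths.** Define heavy coordinates by the sum of the weights of $\Sigma,\Sigma^1,\dots,\Sigma^n$. Draw $(x,y)$ from $P$, put $z^0=y$, and generate $z^1,\dots,z^n$ as follows.

On light coordinates use the Gaussian kernel of $\Sigma^i$:
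$$z^i_j\sim N\big(k_j^iz_j^{i-1}/p_j^{i-1},\ p_j^i-(k_j^i)^2/p_j^{i-1}\big).$$
On heavy coordinates put
$$z^i_j=z^{i-1}_j+\operatorname{sign}(y_j)\Big(\sqrt{p^i_j}-\sqrt{p^{i-1}_j}\Big)+U^i_j,\qquad U_j^i\sim U\big(0,(1+b_j)^{-1/2}\big).$$

Let $\tilde Q_x$ be the product measure with factors $N(0,p_j^n)$ on light coordinates and $N(x_j,L^2/(1+b_j))$ on heavy ones. Put
$$\tau_i=T^\circ-\theta S/4-i,\qquad\mathcal C_x=\Big\{z:\sum_{b_j>1}b_j(z_j-x_j)^2\le L^2\Big\}.$$
We claim that the following hold with probability $1-o(1)$.

1. $s\|x-y\|^2>\tau_1$. Also $s\|z^i-z^{i-1}\|^2\le\tau_i$ for all $i$, and all points of the path lie in $\mathcal C_x$.
2. At the realized point, the log-density of step $i$ relative to $\gamma$ is at most $H(\Sigma^i)+o(L)$.
3. At the realized point, the log-density of step $n$ relative to $\tilde Q_x$ is at most $I(\Sigma^n)+o(L)$.

On a light coordinate, each squared step length (times $s$) and each log-density is a constant plus a quadratic form in $y_j/\sqrt{p_j}$ and the standard normal noises. The squared coefficients are at most $C(w_j+w_j^2)$, and the mean is the corresponding summand of $T$, $H$ or $I$. Apply (A.7) to the terms in $y_j^2$ and Chebyshev's inequality to the rest. The sums are within $L^{0.97}$ of their means.

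On a heavy coordinate, $b_j(z_j^i-z_j^{i-1})^2\le T_j(\Sigma^i)+C\sqrt L$, and (A.7) gives $(z_j^i)^2\le p_j^i+CL^{0.76}$. The log-density relative to $\gamma$ is $\frac12\log(1+b_j)+\frac12(z_j^i)^2+O(1)$. This is at most $H_j(\Sigma^i)+CL^{0.76}$, because the residual variance in $\Sigma^i$ is at most $CL/(1+b_j)$. There are only $O(L^{0.1})$ heavy coordinates, so these errors total $o(L)$.

Tameness and Markov's inequality keep the path in $\mathcal C_x$. They also bound the heavy part of the log-density relative to $\tilde Q_x$ by $O(L^{0.1}\log L)$.

Finally, $g_s\ge0$ on $\mathcal B^0$, by (A.3) and the definition of the scale. So, by (A.7),
$$s\|x-y\|^2\ge\sum_j\{a_j(1-a_j)y_j^2+a_j\}\ge T^\circ-o(L).$$
With (A.8), this proves the claim.

Let $\mathcal G$ be the set of pairs in $\mathcal E\cap\mathcal B$ for which 1–3 have conditional probability at least $1/2$. Then $P(\mathcal G)=1-o(1)$.

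**Step 3: convex layers.** Fix $x$. Write $B(z,\tau)=\{z':s\|z-z'\|^2\le\tau\}$ and $\beta=N^{\varepsilon/4-1}$. The measure $\mu_n=\min(\gamma,N^{-1/2}\tilde Q_x)$ is log-concave. Define
$$W_{n-1}=\{z\in\mathcal C_x:\mu_n(B(z,\tau_n))\ge\beta\},$$
$$W_{i-1}=\{z\in\mathcal C_x:\gamma(W_i\cap B(z,\tau_i))\ge\beta\},\qquad1\le i<n .$$
These sets are convex, by Prékopa's theorem.

We show by downward induction that $z^i\in W_i$ whenever 1–3 have probability at least $2^{-i-1}$ given $x,z^0,\dots,z^i$. For $i=n-1$ this follows from 2, 3 and (A.8) by a change of measure. If the conditional probability is at least $2^{-i}$ at time $i-1$, then with probability at least $2^{-i-1}$ it is at least $2^{-i-1}$ at time $i$. Property 2 and a change of measure complete the induction. Thus $(x,y)\in\mathcal G$ implies $y\in W_0$.

Outside probability $e^{-L^2/C}$, every observation $z$ satisfies
$$\gamma\Big\{z':\sum_{b_j\le1}b_j(z_j-z'_j)^2>T_*+L^2\Big\}\le N^{-2}.$$
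Take such a $z\in W_{i-1}$, with $i<n$, and put $f(\tau)=\gamma(W_i\cap B(z,\tau))$. This function is log-concave. Since $z$ and $W_i$ lie in $\mathcal C_x$ and $\tau_i\ge T_*-CL$, we have $f(\tau_i+6L^2)\ge\gamma(W_i)/2$. There are two cases.

- If $f(\tau_i)\le\gamma(W_i)/4$, log-concavity gives $f(\tau_i)-f(\tau_{i+1})\ge\beta/(CL^2)$.
- Otherwise $\mu_i(B(z,\tau_i))\ge\beta$, where $\mu_i=\min\{1,N^{-1/2}/\gamma(W_i)\}\,\gamma|_{W_i}$.

**Step 4: covering.** Let $Z$ be a $\max_i\mu_i$-sample. By Chernoff bounds, $|Z|\le CN^{1/2}$, and every observation $z\in W_{i-1}$ has one of two properties. Either $B(z,\tau_i)$ contains $2m$ other points of $Z$, or $i<n$ and $B(z,\tau_i)\setminus B(z,\tau_{i+1})$ contains $2m$ observations in $W_i$.

Apply Lemma A.1(b) and (c) for $i=n,\dots,1$. We obtain a set of size at most $CN^{1/2}$ that anchors all observations in $W_0$ at time $\sqrt{\tau_1/s}$. Lemma A.1(a) and a union bound over $x$ finish the proof. ∎

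**Lemma A.7.** *Whp, every observation $x$ has at most $N^{1/2+2\nu}$ neighbors $y$ such that $(x,y)$ is regular and $M(x,y)>N^{\varepsilon-1}$.*

*Proof.* For pairs with $M>N^{-1/2}$, apply Lemma A.1(a) and (b) to an $N^{\nu-1/2}\gamma$-sample.

For $\mathcal B^0$, remove sets $\mathcal G$ one at a time while the remainder $\mathcal B$ is $\delta_0$-large. The quantity
$$\int_{\mathcal X}\big\{1+\log(N^{\delta_0}\gamma(\mathcal B_x))\big\}\,d\gamma(x)$$
lies between $\gamma(\mathcal X)$ and $L\gamma(\mathcal X)$. Each removal lowers it by at least $\gamma(\mathcal X)P_0(\mathcal G)$. So the process stops after $N^{o(1)}$ removals, and Lemma A.6 handles all the removed sets.

Whp no observation lies in the final $\mathcal X$. Each observation then has at most $CN^{1/2+\nu}$ partners in the final $\mathcal B$. ∎

### A.7. Proof of Theorem 3.1

Let $V$ be the value of $\sum_uD_u^2$ in the $l$-NNG, so that $V\ge N$. We prove that whp the $m$-MST satisfies $\Delta^2\le CN^{-c}V$. This implies (3.1), since $\bar D\le2ml$.

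Call a regular pair *short* if $M\le N^{\varepsilon-1}$, and *long* otherwise.

**Case 1: every scale of a regular pair has $S\le\eta L$.** A short pair has $\ell_s\ge(1-2\varepsilon)L$ at its scale. With $e_j=a_j(1-a_j)$,
$$\log\int e^{\ell_s(x,y)}\,d\gamma(y)\le\sum_j\frac{e_j(1-x_j^2)}{2(1-e_j)}.$$
For small $\eta$, the right side is whp at most $0.1L$ for all observations and scales. Markov's inequality and Chernoff bounds then give each $x$ at most $N^{0.2}$ short partners.

For long pairs, fix constants $a_0<1/2$ and $A_0>1$. Let $Q'_{s,x}$ be the product measure with factors $N(0,1)$ if $a_j<a_0$ and $N(a_jx_j,A_0(1-a_j))$ otherwise. Then
$$\mathrm{KL}(Q_{s,y}\,\|\,Q'_{s,x})\le\frac12\sum_{a_j<a_0}a_j^2(1+y_j^2)+\frac{S\log A_0}{2a_0^2}+\frac1{2A_0}\sum_{a_j\ge a_0}b_j(x_j-y_j)^2 .$$

By the Laurent–Massart bounds, whp the following hold for all pairs from different individuals and all scales. The first sum is at most $3S+9a_0^2L$. The coordinates with $a_j<a_0$ contribute at least $-CL$ to $g_s$, with $C$ absolute. By (A.3), the last sum is then at most $CL/a_0$ at the scale of the pair. Choosing $a_0$, then $A_0$, then $\eta$ makes the divergence at most $0.05L$.

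A long pair has $g_s\ge3\sqrt L$. So with $Q_{s,y}$-probability at least $1/4$, a point $z$ has all three of these properties:

- it is strictly closer to $y$ than $x$ is;
- $\ell_s(z,y)\le R_s+2\sqrt{R_s}\le(1-\varepsilon)L+O(\sqrt L)$;
- $\log(dQ_{s,y}/dQ'_{s,x})(z)\le0.2L+4$.

Hence $\mu=\min(\gamma,N^{-0.6}Q'_{s,x})$ gives mass at least $N^{\varepsilon/2-1}$ to the open ball around $y$ through $x$. Apply Lemma A.1(a) and (b) to a $\mu$-sample, for each $x$ and each scale. Whp $\Delta\le N^{0.45}$, which settles this case.

**Case 2: some scale $s$ of a regular pair has $S>\eta L$.** We first show that $V$ is large. Since $h'(b)=b/(1+b)^2$, we have $h(b)-h(b/3)\ge(b/(3+b))^2$. So for $p\equiv1$, the value of $R$ at $s/3$ is at most $\frac12\sum_jh(b_j)\le L+C$.

Increase the scale from $s/3$ until $R=(1+\nu)L$. At this scale $S\ge\eta L/9$. For a constant $b_0=b_0(\eta)$, at most $\eta L/18$ coordinates have $b_j>b_0$. Therefore, for small $\nu$,
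$$\varphi(q^\circ)\ge\frac14\sum_j\frac{a_j^2}{(1+b_j)^2}\ge\frac{\eta L}{72(1+b_0)^2}\ge8\nu L .$$
The profile $\Sigma_s$ at this scale has $\Lambda=(1+\nu)L$ and $F=2R-\varphi(q^\circ)\le(2-6\nu)L$. Lemmas A.3 and A.4 give, whp,
$$V\ge N^{1+5\nu}.\tag{A.9}$$
By Lemma A.7, the squared number of long neighbors of any observation is at most $N^{-\nu}V$.

Now let $\mathcal B$ be the set of short pairs. Let $\delta$ be the least number in $[0,\delta_0]$ for which $\mathcal B$ is $\delta$-large, and put $\delta=\delta_0$ if there is none. Then $\gamma\{x:\gamma(\mathcal B_x)>N^{-\delta}\}\le N^{-1-\varepsilon}$. So whp every observation has at most $CN^{1-\delta}$ short partners. If $\delta=\delta_0$, then (A.9) finishes the argument.

Otherwise, take $\Sigma$ from Lemma A.5 and $\Sigma'$ from Lemma A.3. Up to $o(L)$, we have $(1-\varepsilon)L\le R\le L$ and
$$\varphi(q')\le F'/2\le F/2\le(1-\nu+\varepsilon/2)L .$$
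Either $\varphi(q)\le(1-\nu/2)L$, or Lemma A.3 gives $F-F'\ge\nu^2L/25$. In both cases
$$F'\le(1+2\delta-\nu^2/30)L .$$

Lemma A.2(a) gives $S\ge L/8$, and (A.4) gives $F(\Sigma_{2s})\le10L$. Mix $\Sigma'$ with $\Sigma_{2s}$, giving the latter weight $\nu^2/1000$. By convexity and (A.4), for small $\varepsilon$ the mixture satisfies
$$\Lambda\ge(1+\varepsilon)L,\qquad F\le(1+2\delta-\nu^2/50)L .$$
Apply Lemma A.3 once more, and then Lemma A.4. Whp $V\ge N^{2-2\delta+\nu^2/60}$. This bounds the squared number of short partners by $CN^{-\nu^2/60}V$, and proves (3.1).

**Proof of (3.2).** Since $\sum_uD_u^2\le2mlN\Delta$, inequality (3.1) gives $\Delta\le CN^{1-c}$. Orient each forest toward its roots. Then $D^\circ=B+B^T$, where $B$ has row sums at most $ml$ and column sums at most $\Delta$. Hence $\|D^\circ\|_{\rm op}\le2\sqrt{ml\Delta}$.

As $|G_{\rm out}|\ge N/2$, formula (A.1) gives $\omega^2\le C\Delta/N\le CN^{-c}$. Also
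$$\max_u\frac{(D_u-\bar D)^2}{V_{\rm out}}\le CN^{-c}\Big(1+\frac N{V_{\rm out}}\Big).$$
Proposition 3.2 now gives (3.2). Omitting the third coordinate in its proof gives the statement for the pair. ∎

### A.8. Proof of Proposition 4.1

Choose the scale so that $b_j=b=(4L/(3d))^{1/2}$, which tends to zero. Take $p_j=1$, $q_j=1-2tb$ and $k_j=tb$, with $t=0.751$. Taylor expansion gives
$$\frac{\varphi(q)}L\to\frac{4t^2}3<0.76,\qquad\frac{H(\Sigma^\top)}L\to\frac{2t^2}3<0.38,\qquad\frac\Lambda L\to\frac{8t}3-1>1.002 .$$
The profile is tame, so Lemma A.4 applies. ∎
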